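\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bK}{\beta_{\mathrm K}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Exact 1RSB free energy near the transition of $p$-spin glasses on regular random graphs of large connectivity, from the replica symmetric Franz--Parisi potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the $\pm J$ $p$-spin glass on $C$-regular random graphs, for any $p\ge3$ and any fixed connectivity $C$ larger than a constant depending on $p$. We prove that, near the glass transition, the replica symmetric ansatz is exact for the glassy branch of the Franz--Parisi potential, also when the number $R$ of coupled replicas is a real number close to one. Taking $R<1$, we deduce that the free energy equals the factorized 1RSB value on an interval of temperatures below the transition, and that the Franz--Parisi criterion and the method of finite replica number both give the exact transition temperature.
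\end{abstract}

\section{Introduction}

The $p$-spin glass on a random graph serves two purposes. In physics it is one of the simplest glass models in which each spin has finitely many neighbors. In computer science it is the positive-temperature version of MAX-$p$-XORSAT. For both, the first quantities to determine are the transition temperature and the free energy below it.

For $p\ge3$ the cavity method predicts a discontinuous transition, at a temperature $T_{\mathrm K}$, to a phase with one-step replica symmetry breaking (1RSB) \cite{MP}. On regular graphs the prediction has a factorized form, in which one distribution of cavity fields and one real parameter determine the free energy \cite{FLRZ,MR}. The same formula follows if the moments of the partition function are computed under the replica symmetric (RS) ansatz down to a certain replica number \cite{NH}.

Rigorous work has located $T_{\mathrm K}$ through a variational problem \cite{COKPZ,CHLMPP}. For even $p$ and Poisson degrees, the free energy was bounded from one side \cite{FL,PT} and was recently identified with an infimum over symmetry breaking schemes of all depths \cite{OAI,Pan}. These results do not say whether one step suffices. This has been proved for the infinite-range model \cite{Tal00,Zhou} and, on regular graphs, for the number of solutions of NAE-SAT with long clauses \cite{SSZ}. We know of no such result at positive temperature for the diluted model with $p=3$.

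Ueda and Sasa \cite{US} proposed to reach the 1RSB transition by an RS calculation, using the Franz--Parisi potential \cite{FP}. They coupled $R-1$ replicas to a reference configuration and let $R\to1$. They kept only two-body cavity fields and assumed that the nontrivial RS solution is stable. The untruncated RS equations were derived heuristically in \cite{ZK,UK}. Whether the RS evaluation is exact remained unproved.

In this paper we prove that it is exact near the transition, for every $p\ge3$ and every sufficiently large connectivity $C$. We also show that it gives more than $T_{\mathrm K}$. If $R$ is kept below one, it gives the free energy on an interval of temperatures inside the glass phase, and the result is the factorized 1RSB formula. The formulas are exact at fixed $C$, and the relative width of the interval does not shrink as $C$ grows.

We proceed as follows. Section \ref{sec:pre} defines the model and the RS equations. Section \ref{sec:res} states the theorems and derives them from three lemmas. Section \ref{sec:rel} compares them with earlier work, and section \ref{sec:con} lists what remains open. The appendices treat the infinite-range model and prove the lemmas.

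\section{Preliminaries}\label{sec:pre}

We fix $p\ge3$. The letter $K$ denotes constants that depend only on $p$, and $K_C$ denotes constants that may also depend on $C$.

There are $N$ sites and $M=NC/p$ interactions, each with $p$ slots. The graph is a uniformly random assignment of slots to sites in which every site receives $C$ slots. For $\sigma\in\{\pm1\}^N$, let $\sigma_a$ be the product of the spins in the slots of the interaction $a$. The Hamiltonian is $H_0(\sigma)=-\sum_aJ_a\sigma_a$, where the $J_a$ are independent uniform signs. With $\theta=\tanh\beta$ we put
\begin{equation}
\psi_\theta(\sigma)=\prod_a(1+\theta J_a\sigma_a)=\frac{e^{-\beta H_0(\sigma)}}{(\cosh\beta)^M},\qquad Z=\sum_\sigma\psi_\theta(\sigma).
\end{equation}
Thus $\E Z=2^N$, and the paramagnetic value of $N^{-1}\log Z$ is $\log2$.

Write $\sigma\cdot s=N^{-1}\sum_i\sigma_is_i$. The reference configuration $s$ has inverse temperature $\beta'$, and we set $\theta'=\tanh\beta'$. For a coupling field $h_{\rm ext}$, put $h=\beta h_{\rm ext}$ and
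\begin{equation}\label{eq:Y}
Y(s)=\sum_{\sigma:\ \sigma\cdot s\ge1/4}\psi_\theta(\sigma)\,e^{Nh\,\sigma\cdot s}.
\end{equation}
The restriction selects the glassy branch; Lemma \ref{lem:loc} will show that it cuts through a free energy barrier. The two branches of the Legendre transform of the Franz--Parisi potential are
\begin{align}
-\beta\cG_{\rm SG}(\beta,\beta',h_{\rm ext})&=M\log\cosh\beta+\E\,\frac{\sum_s\psi_{\theta'}(s)\log Y(s)}{\sum_s\psi_{\theta'}(s)},\\
-\beta\cG_{\rm para}(\beta)&=M\log\cosh\beta+N\log2 .
\end{align}
The criterion of \cite{US} for the transition is $\cG_{\rm SG}(\beta,\beta,0)=\cG_{\rm para}(\beta)$ to leading order in $N$. The ensemble used there excludes repeated sites within an interaction and repeated interactions. This is conditioning on an event of probability bounded away from zero, and by concentration it does not affect our results on $\E\log Z$ and $\cG_{\rm SG}$.

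Our main object is the partition function of $R-1$ replicas coupled to the reference,
\begin{equation}
W_N(R)=\E\sum_s\psi_{\theta'}(s)\,Y(s)^{u},\qquad u=R-1 .
\end{equation}
It is defined for every real $R$, so no analytic continuation is needed.

The RS equations concern a law $\pi$ on $[-1,1]$, whose moments we denote by $m_j(\pi)$. Let all the variables $x_j$, $x_{a,j}$ have law $\pi$, and let $\tilde J$, $\tilde J_a$ be signs of mean $\theta'$, all independent. Put
\begin{gather*}
y_a=\theta\tilde J_a\prod_{j=1}^{p-1}x_{a,j},\qquad w=1+\theta\tilde J\prod_{j=1}^px_j,\\
z_n=\sum_{\tau=\pm1}e^{h\tau}\prod_{a=1}^n(1+\tau y_a),\qquad x'=\tanh\Big(h+\sum_{a=1}^{C-1}\tanh^{-1}y_a\Big).
\end{gather*}
The RS map $\cT$ and the RS functional $\cB_R$ are defined by
\begin{equation}\label{eq:RS}
\int f\,d(\cT\pi)=\frac{\E[z_{C-1}^u f(x')]}{\E z_{C-1}^u},\qquad
\cB_R(\pi)=\log2+\log\E z_C^u-\frac{C(p-1)}{p}\log\E w^u .
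\end{equation}

Finally we introduce the constants of the infinite-range model. Let $b=\sqrt C\theta$ and $b'=\sqrt C\theta'$. With $\zeta$ a standard Gaussian variable, put
\begin{equation}
\Phi_b(q)=\E\log\cosh(\Delta+\sqrt\Delta\,\zeta)-\frac\Delta2-\frac{p-1}{2p}b^2q^p,\qquad\Delta=b^2q^{p-1}.
\end{equation}
Let $b_*$ be the largest $b$ for which $\Phi_b\le0$ on $[0,1]$. By Lemma \ref{lem:mf} in Appendix \ref{app:mf}, $\Phi_{b_*}$ has exactly one zero $q_*$ in $(0,1]$, and $q_*>1/2$. Let $\Delta_*=b_*^2q_*^{p-1}$, and let $\pi_*$ be the law of $\tanh(\Delta_*+\sqrt{\Delta_*}\,\zeta)$. The same lemma shows that $m_1(\pi_*)=m_2(\pi_*)=q_*$, and it defines a stability constant $\lambda<1$.

\section{Results}\label{sec:res}

\begin{theorem}\label{thm:RS}
For every $p\ge3$ there are $\varepsilon,\delta\in(0,1/2)$ and $C_0$ such that the following holds whenever
\begin{equation}\label{eq:range}
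C\ge C_0,\qquad |b-b_*|,\ |b'-b_*|,\ |h|,\ |R-1|\le\delta .
\end{equation}
\begin{enumerate}
\item[(i)] The map $\cT$ has exactly one fixed point $\pi$ whose first two moments are within $\varepsilon$ of $q_*$, and $\cT^n\pi_*\to\pi$. The function $\varphi(R)=\cB_R(\pi)$ is continuously differentiable in $R$, and $\varphi'(R)$ is the derivative of $\cB_R$ at fixed $\pi$.
\item[(ii)] $\displaystyle\lim_{N\to\infty}N^{-1}\log W_N(R)=\varphi(R)$.
\end{enumerate}
\end{theorem}

For $\beta'=\beta$ and $h=0$, define the complexity $\Sigma(R)=\varphi(R)-R\varphi'(R)$.

\begin{theorem}\label{thm:1RSB}
For every $p\ge3$ there are $\delta_1\in(0,\delta)$ and $C_1\ge C_0$ such that the following holds for $C\ge C_1$, $\beta'=\beta$, $h=0$ and $\beta$ in the window $|\sqrt C\tanh\beta-b_*|\le\delta_1$.
\begin{enumerate}
\item[(i)] $\Sigma(1)$ is strictly decreasing in $\beta$ and vanishes at an interior point $\bK$ of the window. As $C\to\infty$, $\sqrt C\tanh\bK\to b_*$.
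\item[(ii)] For $\beta>\bK$ the function $\Sigma$ has a zero $R_*\in(1-\delta,1)$. For $\beta\le\bK$ put $R_*=1$. Then
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac1N\E\log Z=\frac{\varphi(R_*)}{R_*}=\min_{1-\delta\le R\le1}\frac{\varphi(R)}R .
\end{equation}
The limit is smaller than $\log2$ for $\beta>\bK$. It equals $\log 2$ for all $\beta\le\bK$, including those outside the window.
\item[(iii)] The limit of $N^{-1}\log\E Z^R$ is $\varphi(R)$ for $R_*\le R\le1$, and $R\varphi(R_*)/R_*$ for $0<R\le R_*$.
\end{enumerate}
\end{theorem}

In section \ref{sec:rel} we check that (\ref{eq:main}) is the factorized 1RSB formula.

\begin{corollary}\label{cor:FP}
Assume (\ref{eq:range}) with $R=1$, and let $C\ge C_1$ and $\beta'\le\bK$. Then, at the fixed point $\pi$,
\[
\lim_{N\to\infty}-\frac\beta N\cG_{\rm SG}(\beta,\beta',h_{\rm ext})=\frac Cp\log\cosh\beta+\E\log z_C-\frac{C(p-1)}p\,\E\log w .
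\]
In particular, for $\beta\le\bK$ in the window, $\beta[\cG_{\rm SG}(\beta,\beta,0)-\cG_{\rm para}(\beta)]/N$ tends to $\Sigma(1)$, which vanishes exactly at the transition.
\end{corollary}

The proof of Theorem \ref{thm:RS} has two stages. Comparison with the infinite-range model confines the overlaps to a small neighborhood of their predicted values. Inside that neighborhood the cavity step is a contraction, which removes the remaining error at fixed $C$.

We need a slightly more general system. We allow $k$ \emph{cavities}: the sites $1,\dots,k$ receive only $C-1$ slots, and $M=(NC-k)/p$ is assumed to be an integer. We also allow $r\in\{1,2\}$ references and set
\begin{equation}\label{eq:Wr}
W^{(r)}_{N,k}=\E\sum_{s^1,\dots,s^r}\ \prod_{\rho=1}^r\psi_{\theta'}(s^\rho)Y(s^\rho)^u .
\end{equation}
For $r=2$ the sum is restricted to $|s^1\cdot s^2|\le\eta$, where $\eta\in(0,1/4)$ is fixed so that $4(b_*^2+1)\eta^{p-2}<p$. We always take $\varepsilon<\eta/2$.

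Normalizing the weights in (\ref{eq:Wr}) gives a law $\nu_{N,k}$ of the disorder and the references. Given these, we draw independent replicas $\sigma^{(\rho,l)}$, $l\ge1$, from the Gibbs measure $\mu_\rho$ whose partition function is $Y(s^\rho)$. We put $\sigma^{(\rho,0)}=s^\rho$. The indices $\alpha=(\rho,l)$ with the same $\rho$ form a \emph{family}.

Let $\mathcal Q=\{0,q_*\}$ for odd $p$ and $\mathcal Q=\{0,\pm q_*\}$ for even $p$. Let $I_\varepsilon$ be the set of points of $[-1,1]$ at distance at least $\varepsilon$ from $\mathcal Q$.

\begin{lemma}\label{lem:loc}
For every small $\varepsilon>0$ there are $c,\delta>0$ and $C_0$ such that, under (\ref{eq:range}) and for every fixed $k$, the following hold with $\nu_{N,k}$-probability tending to one.
\begin{enumerate}
\item[(a)] For two given distinct indices, $\sigma^\alpha\cdot\sigma^{\alpha'}$ is within $\varepsilon$ of $q_*$ if they are in the same family, and within $\varepsilon$ of $0$ otherwise.
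\item[(b)] For each $\rho$, $\sum_{\sigma:\ \sigma\cdot s^\rho\in I_\varepsilon}\psi_\theta(\sigma)e^{Nh\,\sigma\cdot s^\rho}\le e^{-cN}Y(s^\rho)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:loc}. Next we look only at the cavities. A \emph{cavity system} is the law $P$ of a random element $(s^\rho,\mu_\rho)_{\rho\le r}$, where $s^\rho\in\{\pm1\}^{\mathbb N}$ and $\mu_\rho$ is a probability measure on $\{\pm1\}^{\mathbb N}$. Cavity systems form a compact space in the weak topology. Restrict the references and Gibbs measures under $\nu_{N,k}$ to the cavities, and pad the other coordinates with $+1$. Let $\cL$ be the set of limit points of these laws as $N\to\infty$ and then $k\to\infty$.

For a finite set $S$ of indices, write $\sigma^S_j=\prod_{\alpha\in S}\sigma^\alpha_j$. If $P$ is exchangeable in the sites, the multi-overlaps
\[
Q_S=\lim_{k\to\infty}\frac1k\sum_{j\le k}\sigma_j^S
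\]
exist almost surely. In the \emph{ideal} system $P_\pi$, the measure $\mu_\rho$ is the product measure with means $s^\rho_jx^\rho_j$. Here the $s_j^\rho$ are uniform signs and the $x_j^\rho$ have law $\pi$, all independent. The multi-overlaps of $P_\pi$ are constants $m_S(\pi)$. They vanish if $S$ meets some family in an odd number of indices. Otherwise $m_S(\pi)=\prod_\rho m_{n_\rho}(\pi)$, where $n_\rho$ counts the indices $(\rho,l)\in S$ with $l\ge1$.

There are two operations on a cavity system.
\begin{itemize}
\item To \emph{attach an interaction} to $p$ sites with spin product $v$, draw a uniform sign $J$. Weight the law by $\prod_\rho(1+\theta'Jv(s^\rho))\langle1+\theta Jv\rangle_\rho^u$, where $\langle\cdot\rangle_\rho$ is the mean under $\mu_\rho$. Then weight each $\mu_\rho$ by $1+\theta Jv$, and normalize.
\item To \emph{add a site}, introduce a spin $\tau$ with uniform reference values $\tau^{(\rho,0)}$ and Gibbs weight $\exp(h\tau\tau^{(\rho,0)})$ in family $\rho$. Attach $C-1$ interactions, each to $\tau$ and to $p-1$ further sites, all distinct. Discard these $n_0=(C-1)(p-1)$ sites and list $\tau$ first.
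\end{itemize}
We denote the result of adding a site by $\cC P$. The map $\cC$ is continuous.

\begin{lemma}\label{lem:cav}
For every small $\varepsilon>0$ there are $\delta$ and $C_0$ such that the following hold under (\ref{eq:range}).
\begin{enumerate}
\item[(a)] Every $P\in\cL$ is exchangeable. Almost surely $Q_S=0$ for odd $|S|$, and $|Q_S-m_S(\pi_*)|\le\varepsilon$ for $|S|=2$.
\item[(b)] Every element of $\cL$ equals $\cC P$ for some $P\in\cL$.
\item[(c)] For fixed $k$, $\log(W^{(r)}_{N,k-p}/W^{(r)}_{N,k})$ is bounded in $N$. If $\cL=\{P_\pi\}$, then as $N\to\infty$ and then $k\to\infty$,
\[
\frac{W^{(r)}_{N,k-p}}{W^{(r)}_{N,k}}\to(\E w^u)^r,\qquad\frac{W^{(r)}_{N+1,k-n_0+1}}{W^{(r)}_{N,k}}\to(2\,\E z_{C-1}^u)^r .
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:cav}. To measure the distance of an exchangeable $P$ from $P_\pi$, put $\chi_S=Q_S-m_S(\pi)$. With $\|\cdot\|$ the essential supremum and $j$ even, define
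\begin{gather*}
d_j=\max_{|S|=j}\|\chi_S\|,\qquad d_+=\sup_{j\ge4}C^{-j/8}d_j,\\
e_1=\max\|\chi_{\alpha\kappa}-\chi_{\alpha'\kappa}\|,\qquad e_2=\max\|\chi_{\alpha\kappa}-\chi_{\alpha'\kappa}-\chi_{\alpha\kappa'}+\chi_{\alpha'\kappa'}\| .
\end{gather*}
The last two maxima run over distinct indices of one family, the reference included. We use essential suprema because reweighting does not change them. For a constant $L$, set
\begin{equation}
D(P,\pi)=d_2+Le_1+L^2e_2+d_+ .
\end{equation}

\begin{lemma}\label{lem:con}
There is $L=L(p)$ such that the following holds under (\ref{eq:range}) if $\varepsilon$, $\delta$ and $1/C_0$ are small enough. Let $P$ be exchangeable, and suppose that both $P$ and $P_\pi$ satisfy $|Q_S-m_S(\pi_*)|\le\varepsilon$ almost surely for $|S|=2$. Suppose either that $P'=\cC P$ is exchangeable, or that $P=P_{\tilde\pi}$ and $P'=P_{\cT\tilde\pi}$ for some law $\tilde\pi$. Then
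\[
D(P',\cT\pi)\le\tfrac12(1+\lambda)\,D(P,\pi).
\]
Moreover $D(P_{\cT\pi_*},\pi_*)\to0$ as $\delta\to0$ and $C\to\infty$.
\end{lemma}

The proof is in Appendix \ref{app:con}.

\begin{proof}[Proof of Theorem \ref{thm:RS}]
Fix $\varepsilon$ as in Lemma \ref{lem:con}, and then take $\delta$ and $1/C_0$ small. For $r=1$, $D(P_{\tilde\pi},\pi)$ is a norm of the difference of the moment sequences, and it dominates the differences of the first two moments. By Lemma \ref{lem:con} the iterates $\cT^n\pi_*$ stay within distance $\varepsilon$ of $\pi_*$ and converge to a fixed point $\pi$. The same lemma gives uniqueness. Differentiability is proved at the end of Appendix \ref{app:con}.

Now let $r\in\{1,2\}$. By Lemmas \ref{lem:cav}(a,b) and \ref{lem:con}, the finite number $\bar D=\sup_{P\in\cL}D(P,\pi)$ satisfies $\bar D\le\frac12(1+\lambda)\bar D$. Hence $\bar D=0$, and every $P\in\cL$ has $Q_S=m_S(\pi)$ for all $S$. By de Finetti's theorem the sites are then independent, and $\cL=\{P_\pi\}$.

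Let $k$ be a multiple of $p$, and start from $N$ sites with $k+p(n_0-1)$ cavities. Adding $p$ sites leads to $(N+p,k)$, while attaching $n_0-1$ interactions leads to $(N,k)$. By Lemma \ref{lem:cav}(c), as $N\to\infty$ and then $k\to\infty$,
\[
\log\frac{W^{(r)}_{N+p,k}}{W^{(r)}_{N,k}}\to r\big[p\log(2\,\E z^u_{C-1})-(n_0-1)\log\E w^u\big]=rp\,\varphi(R).
\]
For the last equality, note that $z_C=z_{C-1}(1+x'y_C)$, so that $\E z_C^u=\E z_{C-1}^u\,\E w^u$ at a fixed point. We sum over $N$ in steps of $p$, use that $\log(W^{(r)}_{N,k}/W^{(r)}_{N,0})$ is bounded, and let $k\to\infty$. This gives
\begin{equation}\label{eq:rphi}
\lim_{N\to\infty}N^{-1}\log W^{(r)}_{N,0}=r\varphi(R),\qquad r=1,2 .
\end{equation}
The case $r=1$ is (ii).
\end{proof}

Let $\PP_1$ be the law $\nu_{N,k}$ for $r=1$ and $u=0$. It is the planted law: $s$ and the graph are uniform, and the $J_a$ are independent with means $\theta's_a$. For $k=0$ we have $W_N(R)=2^N\E_{\PP_1}Y(s)^u$. Hence $\varphi$ is convex, $\varphi(1)=\log2$, and
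\begin{equation}\label{eq:der}
N^{-1}\E_{\PP_1}\log Y(s)\to\varphi'(1)=\E\log z_C-\frac{C(p-1)}p\,\E\log w .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:1RSB}]
Let $1-\delta<R\le1$, and write $\ell=\varphi'(R)$, $\Sigma=\Sigma(R)$ and $\Sigma_\pm=\max(\pm\Sigma,0)$. Since $Y(s)\le Z$ and $u\le0$,
\begin{equation}\label{eq:up}
R\,\E\log Z\le\log\E Z^R\le\log W_N(R)=N\varphi(R)+o(N).
\end{equation}

For the opposite bound fix $\gamma>0$. Call $s$ \emph{good} if
\[
|\log Y(s)-N\ell|\le\gamma N\qquad\text{and}\qquad\sum_{\sigma:\ |\sigma\cdot s|>\eta}\psi_\theta(\sigma)\le3Y(s).
\]
Under $\nu_{N,0}$ with $r=1$, the reference is good with probability tending to one. The first condition follows from the differentiability of $\varphi$ and Chernoff's bound. The second follows from Lemma \ref{lem:loc}(b) and, for even $p$, from $\psi_\theta(-\sigma)=\psi_\theta(\sigma)$. Thus
\[
X=\sum_{s\ \rm good}\psi_\theta(s)Y(s)^u
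\]
has mean $e^{N\varphi(R)+o(N)}$. Splitting pairs of good configurations according to whether $|s\cdot s'|\le\eta$, we get
\[
\E X^2\le W^{(2)}_{N,0}+3e^{N(R\ell+2\gamma)}\,\E X .
\]
By (\ref{eq:rphi}) and the Paley--Zygmund inequality, $X\ge\E X/2$ has probability at least $e^{-N(\Sigma_-+3\gamma)}$ for large $N$. On this event a good $s$ exists, so $Z\ge e^{N(\ell-\gamma)}$. Also $Z\ge Xe^{-N(u\ell+\gamma)}\ge e^{N(\ell+\Sigma-2\gamma)}$. Therefore
\begin{equation}\label{eq:low}
\PP\big(N^{-1}\log Z\ge\ell+\Sigma_+-2\gamma\big)\ge e^{-N(\Sigma_-+3\gamma)} .
\end{equation}

Next we show that $\Sigma$ is positive somewhere in $(1-\delta,1)$. For small $x>0$, let $\PP_1^x$ be the planted law with $b'=b-x$. Its relative entropy with respect to $\PP_1$ is at most $Mx^2/(C(1-\theta^2))\le x^2N$. In the comparison of Lemma \ref{lem:comp}, this change of $b'$ lowers every exponent by at least $Nbx4^{-p}/p$, because $\sigma\cdot s\ge1/4$. With Lemma \ref{lem:mf}(ii), this gives a constant $c_1=c_1(p)>0$ such that
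\[
N^{-1}\E_{\PP^x_1}\log Y(s)\le\log2-c_1x+K(\delta_1+C^{-1/2})+o(1).
\]
Take $x=c_1\delta/2$. The Gibbs variational inequality for $\log\E_{\PP_1}Y^{-\delta}$ gives
\[
\varphi(1-\delta)-(1-\delta)\log2\ge\tfrac14c_1^2\delta^2-K\delta(\delta_1+C^{-1/2}),
\]
which is positive for small $\delta_1$ and large $C_1$. Since $(\varphi(R)/R)'=-\Sigma(R)/R^2$, the claim follows. The function $\Sigma$ is continuous, and it is nonincreasing because $\varphi$ is convex. So if $\Sigma(1)<0$, it has a zero $R_*\in(1-\delta,1)$. This zero minimizes $\varphi(R)/R$, and the minimum is less than $\log2$. If $\Sigma(1)\ge0$, the minimum is $\log2$ and is attained at $R_*=1$.

We now prove (i). Appendix \ref{app:con} shows that $\varphi'(1)$ is continuous and strictly increasing in $\beta$ along $\beta'=\beta$. Fix $b$ near $b_*$. By (\ref{eq:der}) and Lemmas \ref{lem:mf}(ii) and \ref{lem:comp}, for large $C$ the quantity $\Sigma(1)=\log2-\varphi'(1)$ is positive if $b<b_*$ and negative if $b>b_*$. This gives (i).

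At $R=R_*$ we have $\Sigma_-=0$ and $\ell+\Sigma_+=\varphi(R_*)/R_*$. The bound (\ref{eq:low}) and the concentration in Lemma \ref{lem:comp} give
\[
N^{-1}\E\log Z\ge\varphi(R_*)/R_*-2\gamma-K\sqrt\gamma .
\]
Together with (\ref{eq:up}) this proves (\ref{eq:main}). For higher temperatures, note that $N\log2-\E\log Z$ is the relative entropy of the original law of the disorder with respect to the planted one. Flipping the $J_a$ independently at random preserves the former and lowers $\theta$ in the latter. The relative entropy is therefore nondecreasing in $\beta$, and it is $o(N)$ for all $\beta\le\bK$. This proves (ii).

For $R_*<R\le1$ we have $\Sigma\le0$, so (\ref{eq:low}) gives $\E Z^R\ge e^{N(\Sigma+R\ell-5\gamma)}=e^{N(\varphi(R)-5\gamma)}$. This matches (\ref{eq:up}). For $R\le R_*$ we use $R\,\E\log Z\le\log\E Z^R\le(R/R_*)\log\E Z^{R_*}$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:FP}]
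Fix $\gamma>0$. By (\ref{eq:der}) and Lemma \ref{lem:comp}, the $s$ with $|\log Y(s)-N\varphi'(1)|>\gamma N$ have expected total $\psi_{\theta'}$-weight at most $2^Ne^{-c'N}$ for some $c'>0$. Since $\beta'\le\bK$, we have $\sum_s\psi_{\theta'}(s)\ge2^Ne^{-c'N/2}$ with probability tending to one. So these $s$ have vanishing Gibbs weight. As $|\log Y(s)|\le K_CN$, the claim follows.
\end{proof}

\section{Relation with previous results}\label{sec:rel}

Let $\beta'=\beta$ and $h=0$. Consider laws of the form $\pi(dx)=(1+x)\pi_0(dx)$ with $\pi_0$ even. Equivalently, $m_{2j-1}(\pi)=m_{2j}(\pi)$ for all $j$. Let $\E_0$ be the expectation in which the $x$'s have law $\pi_0$ and the signs $\tilde J$ are uniform. Comparing moments shows that the law of $y_a$ has density $1+y_a$ with respect to its law under $\E_0$. Since $\prod_{a<C}(1+y_a)=z_{C-1}(1+x')/2$,
\[
2\,\E[z_{C-1}^uf(x')]=\E_0[z_{C-1}^R(1+x')f(x')] .
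\]
Thus $\cT$ preserves this closed class of laws. The class contains $\pi_*$, so it contains the fixed point of Theorem \ref{thm:RS}. Equations (\ref{eq:RS}) become
\begin{equation}\label{eq:1RSB}
\int f\,d\pi_0=\frac{\E_0[z_{C-1}^Rf(x')]}{\E_0z_{C-1}^R},\qquad
\varphi(R)=\log\E_0z_C^R-\frac{C(p-1)}p\log\E_0w^R .
\end{equation}
These are the factorized 1RSB equations with Parisi parameter $R$, and $\varphi(R)/R$ is the 1RSB functional \cite{FLRZ,MR}. The case $R=1$ of this identification is in \cite{ZK,UK}.

Theorem \ref{thm:1RSB}(iii) is the behavior of the moments assumed in the method of finite replica number \cite{NH}. It was observed in \cite{US} that the argument identifying that method with the Franz--Parisi criterion in the infinite-range model does not carry over to random graphs. Our results show that, in the range covered here, both give the true transition temperature when they are evaluated without truncation.

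The results of \cite{OAI,Pan} hold at all temperatures and densities, but they concern even $p$ and Poisson degrees, and they leave the depth of symmetry breaking undetermined. Theorem \ref{thm:1RSB} has a narrower range of parameters. In that range it covers odd $p$ and identifies the free energy with one specified 1RSB solution, which is found by iteration.

Several ingredients have earlier sources. The use of a non-integer number of coupled copies to weight glassy states is due to Monasson \cite{Mon}. The comparison of sparse and Gaussian models follows \cite{DMS}. Systems with many cavities were used for regular graphs in \cite{MP,CP}. The three sectors $d_2,e_1,e_2$ are those of de Almeida and Thouless \cite{AT}, and the replica expansion is modeled on Talagrand's cavity method \cite{TalBook}. The combination of a second moment with concentration goes back to Frieze \cite{Fri}, and the transfer from the planted law to \cite{AC}. The uniqueness of $q_*$ is in \cite{Zhou}; we include a short proof that also gives the inequalities we need.

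\section{Concluding remarks}\label{sec:con}

Three comments delimit what has been proved. First, we have not computed $C_0$ or $C_1$. We therefore make no claim for the connectivities $4\le C\le8$ treated numerically in \cite{US}.

Second, the temperature window is a neighborhood of $T_{\mathrm K}$. We do not reach the dynamical transition above it or the Gardner transition below it. We also determine only free energies and moments, not the law of the weights of the states.

Third, the proof gives a precise sense to the suggestion in \cite{US} that two-body quantities dominate. At large $C$ the pair overlaps alone decide stability, and the higher multi-overlaps feed back with coefficients that vanish as $C\to\infty$. They must still be kept to obtain the exact value at finite $C$. Regularity enters through the use of a single law $\pi$ for all sites, and we have not treated Erd\H{o}s--R\'enyi graphs.

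To summarize, for every $p\ge3$ and large fixed connectivity, the RS evaluation of the glassy branch of the Franz--Parisi potential is exact near the transition. With a real number of replicas, it determines both the transition temperature and the 1RSB free energy just below it.

\appendix

\section{}\label{app:mf}

This appendix concerns the infinite-range model. Let $\xi(q)=b^2q^p/p$, and let $H$ be the centered Gaussian field with covariance $N\xi(\sigma\cdot\sigma')$. For closed $I\subset[-1,1]$ put
\[
\Gamma_N(I)=\frac1N\E\log\sum_{\sigma:\ \sigma\cdot s\in I}e^{H(\sigma)-N\xi(1)/2+N\xi(\sigma\cdot s)}-\log2 .
\]
This does not depend on $s$. It is locally Lipschitz in $b$, uniformly in $N$. We use two published results.

The first is the RS bound \cite{Gue}, which holds for odd $p$ as well \cite{Tal03}. For real $a$ and $q\in[0,1]$,
\begin{multline}\label{eq:guerra}
\limsup_{N\to\infty}\frac1N\E\log\sum_\sigma e^{H(\sigma)+Na\,\sigma\cdot s}\\
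\le\E\log2\cosh\big(a+\sqrt{\xi'(q)}\,\zeta\big)+\tfrac12\big[\xi(1)-\xi(q)-(1-q)\xi'(q)\big].
\end{multline}
The second is the free energy of the spiked tensor model with uniform $\pm1$ prior \cite{LMLKZ}. In our notation it reads
\begin{equation}\label{eq:spike}
\lim_{N\to\infty}\Gamma_N([-1,1])=\max_{[0,1]}\Phi_b .
\end{equation}

\begin{lemma}\label{lem:mf}
(i) We have $0<b_*<\infty$. The function $\Phi_{b_*}$ has exactly one zero $q_*$ in $(0,1]$, and $q_*>1/2$. The law $\pi_*$ has $m_1=m_2=q_*$ and $m_3=m_4=:\tilde q$. With $c_*=(p-1)b_*^2q_*^{p-2}$, the numbers
\[
\lambda=c_*(1-2q_*+\tilde q),\qquad\lambda'=c_*(1-3q_*+2\tilde q)
\]
satisfy $0<\lambda'<\lambda<1$.

(ii) At $b=b_*$, both $\Gamma_N([-1,1])$ and $\Gamma_N([1/4,1])$ tend to zero, and $\limsup\Gamma_N(I_\varepsilon)<0$. For $b<b_*$, $\limsup\Gamma_N([1/4,1])<0$. For $b$ slightly above $b_*$, $\liminf\Gamma_N([1/4,1])>0$.
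\end{lemma}

\begin{proof}
(i) Let $t=\tanh(\Delta+\sqrt\Delta\,\zeta)$ and $g(\Delta)=\E t$. The law of $\Delta+\sqrt\Delta\,\zeta$ has density $e^{x-\Delta/2}$ with respect to that of $\sqrt\Delta\,\zeta$. Hence $\E t^{2j-1}=\E t^{2j}$ and $\E(1-t^2)^j=e^{-\Delta/2}\E\sech^{2j-1}(\sqrt\Delta\,\zeta)$.

Let $\omega$ have density $\frac12\sech(\pi\omega/2)$, so that $\sech x=\E\cos\omega x$. Put $V=(1+\omega^2)/2$, which has mean one. Since $2\sech^3=\sech-\sech''$,
\begin{equation}\label{eq:lap}
1-g=\E(1-t^2)=\E e^{-\Delta V},\qquad g'=\E[Ve^{-\Delta V}]=\E(1-t^2)^2 .
\end{equation}
If $f$ is the density of $V$, it follows that
\begin{equation}\label{eq:cross}
e^{\Delta/2}\Big(g'-\frac{g}{(p-1)\Delta}\Big)=\int_0^\infty e^{-\Delta(x-1/2)}\Big(xf(x)-\frac{\PP(V>x)}{p-1}\Big)dx .
\end{equation}
The bracket in the integral is negative for $x<1/2$. For $x=(1+v^2)/2$ with $v>0$ it is positive, because
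\[
xf(x)=\frac{1+v^2}{2v}\sech\frac{\pi v}2\ge\sech\frac{\pi v}2\ge\int_0^\infty\sech\frac{\pi(v+v')}2\,dv'=\PP(V>x).
\]
Here we used $\cosh(a+a')\ge\cosh a\cosh a'$ for $a,a'\ge0$. So (\ref{eq:cross}) is strictly decreasing in $\Delta$.

It is positive at $\Delta=1$. To see this, note that $e^y(1-y/3)\le1+y$ for $y\ge0$. Indeed, the left side is at most $1+2y/3+y^2/6$, which suffices for $y\le2$, and it is always at most $e^2/3<3$. Taking $y=V-1/2$ gives
\[
g'(1)-\tfrac12g(1)=\E[(V+\tfrac12)e^{-V}]-\tfrac12\ge\tfrac56e^{-1/2}-\tfrac12>0 .
\]
Thus $g^{p-1}/\Delta$ increases up to some $\Delta_0>1$ and decreases afterwards, and $(p-1)\Delta g'/g<1$ for $\Delta>\Delta_0$.

Gaussian integration by parts gives $\Phi_b'(q)=\frac12\xi''(q)(g(\Delta)-q)$. This has the sign of $g^{p-1}/\Delta-b^{-2}$. Hence $\Phi_b$ has at most one local maximum in $(0,\infty)$. If it exists, it has $\Delta>\Delta_0$ and $q=g(\Delta)<1$.

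For small $b$ the function $\Phi_b$ is decreasing, while $\Phi_b(1)\ge b^2/(2p)-\log2$. At fixed $\Delta>0$, the value of $\Phi_b$ is strictly increasing in $b$. So $0<b_*<\infty$, and $\Phi_b<0$ on $(0,1]$ for $b<b_*$. Since $g(\Delta)\le\Delta$ and $p\ge3$, the function $\Phi_b$ decreases on an interval next to $0$ that is uniform for bounded $b$. Letting $b\downarrow b_*$, we find a zero $q_*>0$ of $\Phi_{b_*}$. It must be the local maximum, so it is unique and $\Delta_*>\Delta_0>1$.

Now $1-g(\Delta)$ is the minimal mean square error for a uniform sign observed in Gaussian noise at signal-to-noise ratio $\Delta$. The best linear estimator has error $1/(1+\Delta)$. Hence $q_*>g(1)\ge1/2$. Finally, (\ref{eq:lap}) gives, at $\Delta=\Delta_*$,
\[
\lambda=(p-1)\Delta g'/g<1,\qquad\lambda'=c_*\E[(2V-1)e^{-\Delta V}]>0,\qquad\lambda-\lambda'=c_*(q_*-\tilde q)>0 .
\]

(ii) Cut $I$ into thin slabs. In the slab around $q$, apply (\ref{eq:guerra}) with $|q|$ and $a={\rm sgn}(q)\xi'(|q|)$. Using Gaussian concentration to combine the slabs, we get
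\[
\limsup\Gamma_N(I)\le\max_{q\in I}\big[\Phi_b(|q|)+\xi(q)-\xi(|q|)\big].
\]
This gives all the upper bounds. For $b$ slightly above $b_*$, the limit (\ref{eq:spike}) is positive, while $\Phi_b\le0$ on $[0,1/4]$. The symmetry $\sigma\to-\sigma$ of the law of $H$ gives $\Gamma_N([-1,-1/4])\le\Gamma_N([1/4,1])$. Hence $\liminf\Gamma_N([1/4,1])>0$. The lower bounds at $b_*$ follow by letting $b\downarrow b_*$.
\end{proof}

\section{}\label{app:loc}

This appendix proves Lemma \ref{lem:loc}. A \emph{switching} exchanges the sites of two slots.

\begin{lemma}\label{lem:comp}
Let $b,b'\le b_*+1$, let $C$ be large, and fix $k$. Fix $r\in\{0,1,2\}$ configurations $s^\rho$ and a nonempty set $A\subset\{\pm1\}^N$. Let the graph be uniform. Given the graph, let the $J_a$ be independent, with means $\theta'\sum_\rho s_a^\rho+O(C^{-3/2})$ that depend only on the $s_a^\rho$. Then $F=\log\sum_{\sigma\in A}\psi_\theta(\sigma)$ satisfies $\E e^{t(F-\E F)}\le e^{Kt^2N}$ for all real $t$, and
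\[
\Big|\E F-\E\log\sum_{\sigma\in A}\exp\Big(H(\sigma)-\frac{N\xi(1)}2+\frac{Nbb'}p\sum_\rho(\sigma\cdot s^\rho)^p\Big)\Big|\le\frac{KN}{\sqrt C}+o(N).
\]
The same holds with a deterministic positive weight inserted in both sums.
\end{lemma}

\begin{proof}
Generate the $J_a$ from independent uniform variables. A switching, or a change of one of these variables, changes $F$ by at most $KC^{-1/2}$. Azuma's inequality gives the first claim.

Adding an interaction to any system changes the $J$-average of $F$ by
\begin{equation}\label{eq:inc}
\E_J\log(1+\theta J\langle\sigma_a\rangle)=\theta\theta'\sum_\rho s^\rho_a\langle\sigma_a\rangle-\tfrac12\theta^2\langle\sigma_a\rangle^2+O(C^{-3/2}),
\end{equation}
which is $O(1/C)$. Assign the slots to independent uniform sites. Then choose the surplus slots of each overfull site uniformly, and distribute them uniformly over the vacancies. The result has the prescribed degrees and is invariant under permutations of the slots, so it is the uniform graph. On average at most $N\sqrt C+o(N)$ interactions change. By (\ref{eq:inc}), we may use independent slots at a cost $KN/\sqrt C+o(N)$.

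For independent slots, the average of (\ref{eq:inc}) is
\[
\theta\theta'\sum_\rho\langle(\sigma\cdot s^\rho)^p\rangle-\tfrac12\theta^2\langle(\sigma\cdot\sigma')^p\rangle+O(C^{-3/2}).
\]
Taylor's formula gives the same increment for the factor $\exp(\theta G(\sigma)-\theta^2/2+\theta\theta'\sum_\rho(\sigma\cdot s^\rho)^p)$, where $G$ is a centered Gaussian field with covariance $(\sigma\cdot\sigma')^p$. Replace the $M$ interactions by such factors one at a time.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
Choose $c>0$ with $\limsup\Gamma_N(I_\varepsilon)<-2c$ at $b=b_*$. Consider any sequence of parameters with $C\to\infty$, $b,b'\to b_*$, $h,u\to0$ and arbitrary $k$. Call an event \emph{rare} if $\limsup_NN^{-1}\log(\text{probability})$ is eventually bounded above by a negative constant along the sequence. Arguing by contradiction, it suffices to show that the failure of (a) or (b) is rare for every such sequence.

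We transfer rare events from one law to another in two situations. In the first, for each $\gamma>0$ the density of the new law is at most $e^{\gamma N}$ outside an event that is rare for the new law. In the second, for each $\gamma>0$ the second moment of the density is eventually at most $e^{\gamma N}$, and we use the Cauchy--Schwarz inequality.

Let $\PP_r$ be the law $\nu_{N,k}$ with $u=0$. Put $Z'=\sum_\sigma\psi_{\theta'}(\sigma)$ and $\mu'=\psi_{\theta'}/Z'$.

\emph{Step 1: one reference.} Under $\PP_1$, for each $\gamma>0$, the following hold outside a rare event:
\begin{equation}\label{eq:typ}
\begin{gathered}
\max_\sigma\Big|\log\frac{\psi_\theta(\sigma)e^{Nh\,\sigma\cdot s}}{\psi_{\theta'}(\sigma)}\Big|\le\gamma N,\qquad\sum_{\sigma:\ \sigma\cdot s\in I_\varepsilon}\psi_{\theta'}(\sigma)\le2^Ne^{-2cN},\\
|\log Z'-N\log2|\le\gamma N,\qquad|\log Y(s)-N\log2|\le\gamma N .
\end{gathered}
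\end{equation}
The first holds because Hoeffding's inequality and a union bound give $\max_\sigma|H_0(\sigma)|\le K\sqrt CN$. The others follow from Lemmas \ref{lem:mf}(ii) and \ref{lem:comp}. For $2\gamma<c$, the bounds (\ref{eq:typ}) imply (b).

Let $\hat\PP$ be the law in which the disorder is as under $\PP_1$ and all configurations are independent samples of $\mu'$. Under $\PP_1$, the reference is itself a sample of $\mu'$ given the disorder. So by (\ref{eq:typ}), it is rare under $\hat\PP$ that two given configurations have overlap in $I_\varepsilon$.

\emph{Step 2: two references.} Under $\PP_2$, the references and the graph have weight $e^U$, where $U=\sum_a\log(1+\theta'^2s_a^1s_a^2)$. For fixed references and a uniform graph,
\[
\E U=N\big[b'^2(s^1\cdot s^2)^p/p+O(1/C)\big]+o(N).
\]
A switching changes $U$ by $O(1/C)$, so $\E e^{t(U-\E U)}\le e^{Kt^2N/C}$. This has three consequences.
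\begin{itemize}
\item The normalization $\mathcal N$ of $\PP_2$ is at least $4^Ne^{-KN/C-o(N)}$.
\item The event $|s^1\cdot s^2|>\gamma$ is rare. Indeed, the fraction of pairs with overlap $q$ is at most $e^{-Nq^2/2}$, while $b'^2|q|^p/p\le q^2/4$ for $|q|\le\eta$.
\item Given the references, the density of the graph with respect to the uniform graph has second moment at most $e^{KN/C}$.
\end{itemize}
Given the references and the graph, the $J_a$ are independent with means $\theta'(s_a^1+s_a^2)/(1+\theta'^2)$. We apply Lemma \ref{lem:comp} to
\[
Z^\perp=\sum_{\sigma:\ |\sigma\cdot s^1|\le\gamma}\psi_{\theta'}(\sigma).
\]
In the Gaussian expression, bound the term containing $s^1$ by $K\gamma^pN$ and then drop the restriction. By Lemma \ref{lem:mf}(ii), the event $Z^\perp>2^Ne^{\gamma N}$ is rare for small $\gamma$. For any event $\mathcal A$ depending on the disorder and $s^1$, summing over $s^2$ gives
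\[
\PP_2\big(\mathcal A,\ |s^1\cdot s^2|\le\gamma,\ Z^\perp\le2^Ne^{\gamma N}\big)\le\frac{4^Ne^{\gamma N}}{\mathcal N}\,\PP_1(\mathcal A).
\]
So such an event is rare for $\PP_2$ if it is rare for $\PP_1$. By symmetry, (\ref{eq:typ}) holds for both references outside a $\PP_2$-rare event.

\emph{Step 3: overlaps.} On finitely many indices, the density of $\PP_r$ with respect to $\hat\PP$ is bounded by a product. It has a factor $2^NZ'/\mathcal N$ if $r=2$, and a factor
\[
\frac{Z'}{Y(s^\rho)}\max_\sigma\frac{\psi_\theta(\sigma)e^{Nh\,\sigma\cdot s^\rho}}{\psi_{\theta'}(\sigma)}
\]
for each replica of family $\rho$. By (\ref{eq:typ}), rare events pass from $\hat\PP$ to $\PP_r$. So, outside a rare event, all the overlaps are within $\varepsilon$ of $\mathcal Q$.

A replica $\sigma$ has overlap at least $1/4$ with its own reference $s$, so this overlap is near $q_*$. For any third configuration $\sigma'$,
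\[
|\sigma\cdot\sigma'-s\cdot\sigma'|\le1-\sigma\cdot s\le1-q_*+\varepsilon<q_*-2\varepsilon,
\]
because $q_*>1/2$ and $\varepsilon$ is small. Thus replacing a replica by its reference does not change the nearest point of $\mathcal Q$. Since $s^1\cdot s^2$ is near $0$, this proves (a) under $\PP_r$.

\emph{Step 4: the weight $Y^u$.} Let $F=\sum_\rho\log Y(s^\rho)$. Lemma \ref{lem:comp} gives $\E_{\PP_r}e^{\pm F}\le e^{KN}$; for $r=2$ we also use the Cauchy--Schwarz inequality and the third consequence in Step 2. By Jensen's inequality, the density $e^{uF}/\E_{\PP_r}e^{uF}$ of $\nu_{N,k}$ has second moment at most $e^{4K|u|N}$. Since $u\to0$, rare events pass from $\PP_r$ to $\nu_{N,k}$.
\end{proof}

\section{}\label{app:cav}

This appendix proves Lemma \ref{lem:cav}.

For (a), exchangeability is clear. The law $\nu_{N,k}$ is invariant under reversing all the spins at one site and changing the adjacent $J_a$ accordingly. Hence $Q_S=0$ for odd $|S|$.

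Let $S=\{\alpha,\alpha'\}$. Choose uniformly $k$ distinct non-cavity sites $i_1,\dots,i_k$ and one slot at each. Move the slot chosen at $i_j$ to the site $j$. Then exchange the names of the sites $j$ and $i_j$, the spins following their sites. This is an involution on the set of graphs, spins and choices. It preserves all overlaps and changes at most $k$ interactions. So it changes the density of $\nu_{N,k}$ on the references and these two indices by a factor at most $e^{Kk/\sqrt C}$. It turns the average of $\sigma_j^S$ over the cavities into an average over a random sample of sites. By Hoeffding's inequality, for large $N$,
\[
\nu_{N,k}\Big(\Big|\frac1k\sum_{j\le k}\sigma_j^S-\sigma^\alpha\cdot\sigma^{\alpha'}\Big|>\frac\varepsilon2\Big)\le2\exp\Big(\frac{Kk}{\sqrt C}-\frac{\varepsilon^2k}{16}\Big).
\]
For large $C$ this tends to zero as $k\to\infty$. By exchangeability, the average over the first $k'$ cavities is within $O(k'^{-1/2})$ of the average over all of them in $L^2$, so the estimate passes to limit points. Lemma \ref{lem:loc}(a), applied with $\varepsilon/2$, completes the proof of (a).

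For (b) and (c), consider two events. The first, in the ensemble $(N,k-p)$, is that the last interaction lies on $p$ distinct non-cavity sites. The second, in the ensemble $(N+1,k-n_0+1)$, is that the first cavity belongs to $C-1$ distinct interactions whose other $n_0$ slots lie on distinct non-cavity sites.

Both events have probability $1-O(1/N)$ for the uniform graph. The same is true under the weighted law. Indeed, an offending slot can be switched with any of order $N$ other slots, each resulting graph arises in a bounded number of ways, and a switching changes the weight by a bounded factor.

On the first event delete the last interaction. On the second delete the first cavity and its interactions. After relabeling, both deletions turn the uniform graph into the uniform graph of the ensemble $(N,k)$. Putting the deleted part back multiplies the weights exactly as in the operations of attaching an interaction and adding a site, with one exception. When a site is added, the restrictions $\sigma\cdot s^\rho\ge1/4$ and $|s^1\cdot s^2|\le\eta$ refer to $N+1$ sites instead of $N$.

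This affects only overlaps within $O(1/N)$ of $1/4$ or $\pm\eta$. We apply Lemma \ref{lem:loc} to both ensembles, noting that the added factors are bounded above and below. With probability tending to one under either version of the restrictions, the references satisfy both versions and the two values of each $Y(s^\rho)$ have ratio $1+o(1)$. The two normalizations therefore have ratio $1+o(1)$, and the two cavity laws have the same limit points.

Hence the cavity law of $(N+1,k-n_0+1)$ is asymptotically the image under $\cC$ of that of $(N,k)$. Compactness and the continuity of $\cC$ give (b). Likewise, up to a factor $1+o(1)$, the two ratios in (c) are the means of the weights introduced by the two operations. These weights are continuous and are bounded above and below. Under $P_\pi$ their means are $(\E w^u)^r$ and $(2\,\E z^u_{C-1})^r$. The factor $2$ comes from the sum over the new reference spin, and the factorization for $r=2$ is explained after (\ref{eq:ideal}). This proves (c). \qed

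\section{}\label{app:con}

This appendix proves Lemma \ref{lem:con} and the statements about derivatives. Here $o(1)$ denotes a quantity that tends to zero with $\varepsilon+\delta+1/C$, uniformly in everything else.

We have $\E y_a=\theta\theta'm_1(\pi)^{p-1}$, $\E y_a^2=\theta^2m_2(\pi)^{p-1}$ and $|y_a|\le\theta$. By the central limit theorem, $\tanh^{-1}x'$ is close in law to $\Delta_*+\sqrt{\Delta_*}\,\zeta$. Also $z_{C-1}\ge2(1-\theta^2)^{C/2}\ge1/K$ and $\E z_{C-1}\le K$, so $\E|z_{C-1}^u-1|=o(1)$. Hence
\begin{equation}\label{eq:clt}
m_S(\cT\pi)=m_S(\pi_*)+o(1)\qquad\text{for }|S|\le4 .
\end{equation}
Since always $d_+\le2C^{-1/2}$, the case $\pi=\pi_*$ gives the last assertion of the lemma.

\emph{Replacing one interaction at a time.} Put side by side $P$, an independent copy of $P_\pi$, and the new spin $\tau$. Call an interaction attached to $\tau$ \emph{real} if its other $p-1$ sites belong to $P$, and \emph{ideal} if they belong to $P_\pi$. No site other than $\tau$ is used twice. The order of attachment does not matter.

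Let $\nu_i$ be the law with $i$ real and $C-1-i$ ideal interactions. Let $\nu_i^-$ be the law with $i-1$ real and $C-1-i$ ideal ones. Multi-overlaps always refer to the sites of $P$. On finitely many indices, all these laws are equivalent to the law with no interaction attached. So the almost sure bounds on the $\chi_T$ hold for each of them.

Let $A$ consist of the references and $n\ge1$ replicas from each family. Let $\cF_A$ be generated by the $Q_T$ with $T\subset A$. Under $\nu_0$ the new spin is independent of $P$, and
\begin{equation}\label{eq:ideal}
\nu_0(\tau^S\mid\cF_A)=m_S(\cT\pi),\qquad S\subset A .
\end{equation}
For $r=1$ this is (\ref{eq:RS}), after each $J$ is multiplied by the reference spins of its interaction. For $r=2$, an ideal site is invariant under reversing its spins in one family. The two families may therefore be given independent signs $J$, and the weight factorizes.

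At the other end, the variables $\nu_{C-1}(\tau^S\mid\cF_A)$ are the multi-overlaps $Q_S$ of $P'$. In the first case of the lemma this follows from exchangeability, and in the second from (\ref{eq:ideal}) for $\tilde\pi$.

Attaching an interaction with spin product $v$ weights the joint law of the indices in $A$ by
\begin{equation}\label{eq:dens}
\prod_\rho\Big[(1+\theta'Jv^{(\rho,0)})\,(1+\theta J\langle v\rangle_\rho)^{u-n}\prod_{l=1}^n(1+\theta Jv^{(\rho,l)})\Big].
\end{equation}
Expand in powers of $J$, and write $\langle v\rangle^j_\rho$ as the mean of $v^{(\rho,n+1)}\cdots v^{(\rho,n+j)}$. Averaging over $J$ leaves $\sum_Tc_Tv^T$, a sum over sets $T$ of even size with $c_\emptyset=1$. Let $\bar\theta=\max(\theta,\theta')$. Comparison with the series of $((1+x)/(1-x))^{r(n+1)}$ at $x=1/2$ gives
\begin{equation}\label{eq:coef}
\sum_{|T|=j}|c_T|\le9^{n+1}(2\bar\theta)^j .
\end{equation}
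Also (\ref{eq:dens}) is at least $9^{-n-1}$.

The unused sites are exchangeable under $\nu_i^-$, so we may average over them. On functions of $\cF_A$ and of $(\tau^\alpha)_{\alpha\in A}$, the laws $\nu_i$ and $\nu_{i-1}$ are therefore obtained from $\nu_i^-$ by the respective weights
\[
\Lambda=\sum_Tc_T\tau^TQ_T^{p-1},\qquad\Lambda^\circ=\sum_Tc_T\tau^Tm_T(\pi)^{p-1} .
\]
Fix a bounded $\cF_A$-measurable $f\ge0$ that is not almost surely zero. A superscript $f$ denotes a law weighted by $f$ and normalized. For $S\subset A$ put $a_i=\nu_i^f(\tau^S)$. Since $\nu_i^{-,f}((\tau^S-a_{i-1})\Lambda^\circ)=0$,
\begin{equation}\label{eq:step}
a_i-a_{i-1}=\frac{\nu_i^{-,f}\big((\tau^S-a_{i-1})(\Lambda-\Lambda^\circ)\big)}{\nu_i^{-,f}(\Lambda)} .
\end{equation}

\emph{A rough bound.} We have $|Q_T^{p-1}-m_T(\pi)^{p-1}|\le(p-1)d_{|T|}$. By (\ref{eq:coef}), the right side of (\ref{eq:step}) is at most $K^nC^{-1}(d_2+C^{-1/2}d_+)$ in absolute value. Since $f$ is arbitrary, for every $i$,
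\begin{equation}\label{eq:rough}
\|\nu_i(\tau^S\mid\cF_A)-m_S(\cT\pi)\|\le K^n(d_2+C^{-1/2}d_+).
\end{equation}
Let primes denote the quantities that enter $D(P',\cT\pi)$. Taking $n=j$ in (\ref{eq:rough}) bounds $d_j'$, and for large $C$ we get
\begin{equation}\label{eq:high}
d_+'\le KC^{-1/2}(d_2+d_+).
\end{equation}

\emph{Pairs.} Now take $n=4$ and $|S|=2$. The denominator in (\ref{eq:step}) is $1+O(1/C)$, and the terms with $|T|\ge4$ contribute $O(C^{-3/2}d_+)$. If the pair $T$ meets both families, then $m_T(\pi)=0$ and $|Q_T^{p-1}|\le\varepsilon d_2$, because $p\ge3$.

For a pair $T$ inside family $\rho$,
\[
Cc_T\big(Q_T^{p-1}-m_T(\pi)^{p-1}\big)=c_*n_T\chi_T+o(1)d_2 .
\]
The integers $n_T$ are as follows, with $\iota=(\rho,n+1)$ and $\iota'=(\rho,n+2)$:
\[
n_T=1\ \ (T\subset A),\qquad n_{\{\alpha,\iota\}}=-n\ \ (\alpha\in A),\qquad n_{\{\iota,\iota'\}}=\tfrac12n(n+1).
\]
No other pair in the family occurs.

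Apply (\ref{eq:rough}) with $n+2$ replicas per family, together with (\ref{eq:clt}). Removing one interaction changes conditional expectations by $O(C^{-1/2})$. So under $\nu_i^-$, given the multi-overlaps of these indices, the mean of $(\tau^S-a_{i-1})\tau^T$ is
\[
m_{S\triangle T}(\pi_*)-m_S(\pi_*)m_T(\pi_*)+o(1).
\]
The main term vanishes unless $S$ lies in the same family as $T$. In that case it equals
\[
(1-2q_*+\tilde q)\mathbf 1_{S=T}+(q_*-\tilde q)|S\cap T|+\tilde q-q_*^2 .
\]
Therefore
\begin{equation}\label{eq:lin}
a_i-a_{i-1}=C^{-1}\big[\nu_i^{-,f}(\hat\chi_S)+o(1)(d_2+d_+)\big].
\end{equation}
Here $\hat\chi_S=0$ if $S$ meets both families. Otherwise
\[
\hat\chi_{\alpha\kappa}=\lambda\chi_{\alpha\kappa}+(\lambda-\lambda')(U_\alpha+U_\kappa)+c_*(\tilde q-q_*^2)\bar U,
\]
where $U_\alpha=\sum_{T\ni\alpha}n_T\chi_T$ and $\bar U=\sum_Tn_T\chi_T$, with $T$ running over the pairs of that family.

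Each family has $n+1$ indices in $A$, so the coefficients of $U_\alpha$ sum to zero, and so do those of $\bar U$. Thus $|U_\alpha|,|\bar U|\le Ke_1$. Next, summing over the $n-1$ other indices $\kappa'\in A$ of the family,
\[
U_\alpha-U_{\alpha'}=\sum_{\kappa'\ne\alpha,\alpha'}(\chi_{\alpha\kappa'}-\chi_{\alpha'\kappa'})-n(\chi_{\alpha\iota}-\chi_{\alpha'\iota})=-(\chi_{\alpha\kappa}-\chi_{\alpha'\kappa})+O(e_2).
\]
Hence $\hat\chi_{\alpha\kappa}-\hat\chi_{\alpha'\kappa}=\lambda'(\chi_{\alpha\kappa}-\chi_{\alpha'\kappa})+O(e_2)$. In a double difference all the terms containing $U$ cancel, and only the factor $\lambda$ remains.

We take these linear combinations of (\ref{eq:lin}) with the same $f$, sum over $i$, and use that $f$ is arbitrary. Since $0<\lambda'<\lambda$, this gives
\begin{align*}
d_2'&\le\lambda d_2+Ke_1+o(1)(d_2+d_+),\\
e_1'&\le\lambda e_1+Ke_2+o(1)(d_2+d_+),\\
e_2'&\le\lambda e_2+o(1)(d_2+d_+).
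\end{align*}
Choose $L=4K/(1-\lambda)$. With (\ref{eq:high}) we obtain $D(P',\cT\pi)\le(\lambda+K/L+o(1))D(P,\pi)$, which proves Lemma \ref{lem:con}. \qed

\emph{Derivatives.} Fix $C$ and take $r=1$. Let $\pi$ and $\tilde\pi$ be the fixed points for $R$ and $\tilde R$. For a given input law, the $j$th moment of its image under $\cT$ is Lipschitz in $R$, $\theta$ and $\theta'$, with constant $K_Cj$. The contraction then gives
\[
D:=D(P_{\tilde\pi},\pi)\le K_C|R-\tilde R|,\qquad|m_j(\tilde\pi)-m_j(\pi)|\le C^{(j+1)/8}D .
\]

Regard $z_C$ and $w$ as functions of any two of their inputs $x$, the others lying in $[-1,1]$. If these two are complex of modulus at most $(2\theta)^{-1/2}$, each term of $z_C$ has argument at most $\pi/3$ in absolute value, and $|w-1|\le1/2$. So $z_C^u$ and $w^u$ are bounded and holomorphic there. The radius exceeds $2C^{1/8}$ for large $C$. By Cauchy's estimates, integrating against $\tilde\pi-\pi$ in one input gives at most $K_CD$, and integrating in two inputs gives at most $K_CD^2$.

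Now expand $\cB_R(\tilde\pi)$ in $\tilde\pi-\pi$. We have $z_C=z_{C-1}(1+x'y_C)$ and $\cT\pi=\pi$. So each of the $C(p-1)$ inputs of $z_C$ contributes to $\log\E z_C^u$ the same linear term that each of the $p$ inputs of $w$ contributes to $\log\E w^u$. The linear terms cancel, and $|\cB_R(\tilde\pi)-\cB_R(\pi)|\le K_C|R-\tilde R|^2$. Hence $\varphi'(R)$ is the derivative of $\cB_R$ at fixed $\pi$, and it is continuous.

The same argument applies to the right side of (\ref{eq:der}), with logarithms in place of powers and with $\theta=\theta'$ as the parameter. Let $h=0$. At fixed $\pi$, each of the $C$ interactions in $z_C$ contributes $\partial_\theta\E\log w$. With $\E_0$ as in section \ref{sec:rel},
\[
\frac{d\varphi'(1)}{d\theta}=\frac Cp\,\partial_\theta\E\log w=\frac Cp\,\partial_\theta\E_0[w\log w]=\frac{C}{p\theta}\,\E_0[(w-1)\log w]>0 .
\]
This is the monotonicity used in the proof of Theorem \ref{thm:1RSB}(i).

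\end{document}
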